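# Halting of Iterative Scaling under a Free Choice of Order is Undecidable for Three Pieces of Distribution Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Probabilistic reasoning given distribution evidence is usually computed by the Iterative Scaling Procedure (ISP), which fits one marginal at a time. We ask whether some order of fitting reaches the posterior exactly in finitely many steps. For two marginals, it is known that either two steps suffice or no number does. We show that for three marginals the question is undecidable. This holds for tables of one fixed size, with uniform evidence, one fixed rational posterior, and strictly positive rational priors within any prescribed factor of uniform. The length of the shortest halting order has no computable bound. Moreover, no computable rule that keeps visiting all three marginals can halt whenever halting is possible. The results concern exact arithmetic and a free choice of order.

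## 1 Introduction

The input of Type 1 reasoning, in the classification of [Matsushima 2005], is a prior $P_{in}$ and prescribed marginals $P^*(X_j)$, called distribution evidence. Its output is the distribution with these marginals that minimizes Kullback-Leibler (K-L) information relative to $P_{in}$. In Type 2 reasoning the evidence consists of likelihoods, and one round trip on a Junction Tree gives the exact answer.

Matsushima gives two procedures for Type 1 reasoning. Procedure 1 is ISP in cyclic order. Procedure 2 performs ISP updates along a depth-first route on a Junction Tree. Both stop when all the marginals equal the evidence, and Lemma 2 and Theorem 2 of that paper assert halting as well as convergence. Convergence is classical [Csiszar 1975]. Exact halting can fail even for two binary variables. It is therefore natural to seek a criterion for halting, or a better route that halts whenever this is possible.

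For two variables the previous research gives a complete answer. If alternate scaling of a nonnegative matrix halts, then it halts within two steps [Cohen and Nathanson 2019]. We show that for three variables there is no decidable criterion for the existence of a halting route and no computable bound on its length. Nor is there a computable best route among those that keep visiting every variable. Zero probabilities and strong dependence play no part in this.

Section 2 formalizes the problem. Section 3 gives two constructions. The first imposes polynomial conditions on the order of updates: after one violation, the posterior can never be reached. The second is a positive table on which ISP can be followed in closed form along arbitrarily long orders and then brought to an exact stop. Section 4 combines them to simulate Conway's iterations.

## 2 Formalization of the halting problem for Type 1 reasoning

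Let $X_0,X_1,X_2$ take finitely many values. Indices of variables are read modulo 3. A *table* is a strictly positive joint distribution of these variables.

**Definition 1** *An instance consists of a rational table $P_{in}$ and positive rational distributions $P^*(X_j)$, $j=0,1,2$. Update $j$ is Jeffrey's rule*

$$P\ \longmapsto\ P\,\frac{P^*(X_j)}{P(X_j)}.$$

*A schedule is a finite sequence of updates. It halts if it transforms $P_{in}$ into a table having all three prescribed marginals.*

We build instances from their posteriors. Take a table $Q$ with marginals $Q_j$, and put

$$P^*(X_j)=Q_j,\qquad P_{in}\propto Q\,f_0(X_0)f_1(X_1)f_2(X_2).$$

The positive functions $f_j$ are called *factors*, and matter only up to positive constants. Expectations are under $Q$ unless otherwise indicated. Every such instance satisfies the hypothesis of Lemma 2 of [Matsushima 2005].

**Lemma 1** *The output of Type 1 reasoning is $Q$. Update $j$ replaces $f_j$ by*

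$$1/E[f_{j+1}f_{j+2}\mid X_j]. \tag{1}$$

*A schedule halts if and only if all its final factors are constant.*

**Proof:** Formula (1) follows from Definition 1. Suppose that $P=Qf_0f_1f_2$ is a table and that $R$ has the marginals of $Q$. Since $\log(Q/P)$ is a sum of functions of one variable, K-L information satisfies

$$I(R\|P)=I(R\|Q)+I(Q\|P).$$

Thus $Q$ is the unique minimizer. If $P$ itself has these marginals, taking $R=P$ gives $P=Q$. By positivity, $P=Q$ exactly when each factor is constant. ∎

**Remark 1** Formula (1) has two useful consequences.

1. In an independent product of instances, where $X_j$ is the tuple of their $j$th variables, update $j$ acts on each component separately.
2. Let $n$ be a common denominator of the marginals. Split each value $x$ of $X_j$ into $nQ_j(x)$ equally likely values. This does not change the evolution of the factors. The new table has size $n\times n\times n$, uniform marginals, and entries $n^{-3}Q/(Q_0Q_1Q_2)$.

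**Example 1** Let $X_0,X_1\in\{-1,1\}$ have distribution $(1+\rho X_0X_1)/4$, where $0<\rho<1$, and let $X_2$ be constant. From $f_0=1+uX_0$ with $0<|u|<1$, update 1 gives $f_1\propto1-\rho uX_1$. Update 0 then gives $f_0\propto1+\rho^2uX_0$. No schedule beginning with update 1 halts.

## 3 Two constructions on positive tables

### 3.1 Restricting the schedule by guards

**Definition 2** *A guard for update $j$ is a rational polynomial $\Gamma_j$ in the values of $f_{j+1}/Ef_{j+1}$ and $f_{j+2}/Ef_{j+2}$, which vanishes when both factors are constant. The update is permitted when $\Gamma_j=0$.*

Several guards for one update can be replaced by the sum of their squares.

**Lemma 2** *Let $Q$ be a rational table with guards of degree at most $r$. Let $R=Q^{\otimes r}$, and adjoin to its $j$th variable a component $Z_j\in\{-1,0,1\}$. There are rational tables $\widetilde Q$, arbitrarily close to $R/27$ and with the same marginals, having the following property. For all initial factors $f_j$, a schedule halts for $\widetilde Q$ with factors $f_j^{\otimes r}$ if and only if, for $Q$ with factors $f_j$, it halts and all its updates are permitted.*

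**Proof:** Write $f,g$ for the factors of the two variables other than $X_j$. The polynomial $(Ef)^r(Eg)^r\Gamma_j$ is homogeneous of degree $r$ in each of $f,g$. Hence there is a rational-valued function $\ell_j$ of the corresponding two variables of $R$ such that

$$(Ef)^r(Eg)^r\,\Gamma_j=E_{R_{j+1}\otimes R_{j+2}}\big[\ell_j\,f^{\otimes r}g^{\otimes r}\big]. \tag{2}$$

In particular $\ell_j$ has mean zero under $R_{j+1}\otimes R_{j+2}$. Put $\chi(z)=3z^2-2$. For small rational $\delta>0$, define the positive array

$$\widetilde Q=\frac1{27}\Big[R+\delta R_0R_1R_2\Big(\sum_jZ_j\ell_j-\sum_{i<j}\chi(Z_i)\chi(Z_j)\Big)\Big].$$

Its marginals are $R_j/3$, since $Z_j$ and $\chi(Z_j)$ have uniform mean zero and $\ell_j$ has mean zero.

Let $\langle\cdot\rangle$ denote expectation under the product of these marginals. For a factor $F$ of the $j$th enlarged variable, put $D(F)=\langle\chi(Z_j)F\rangle$. If $F,G$ are arbitrary factors of the other two variables, update $j$ produces the factor $1/H$, where

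$$H(x,z)=A(x)+\delta Bz-\delta C\chi(z),$$

$$B=\langle\ell_jFG\rangle,\qquad C=D(F)\langle G\rangle+\langle F\rangle D(G).$$

Here $A(x)$ collects the terms that do not involve $z$. All values of $H$ are positive. If $C\ge0$, convexity gives

$$\frac1{H(x,1)}+\frac1{H(x,-1)}\ \ge\ \frac2{A(x)-\delta C}\ \ge\ \frac2{H(x,0)}.$$

Therefore $D(1/H)\ge0$, with equality only if $B=C=0$.

Initially all three values of $D$ are zero, so they always remain nonnegative. Suppose that the most recently updated factor has $D>0$. Repeating that update changes nothing. Any other update has $C>0$ and again produces a factor with $D>0$. A constant factor has $D=0$, so the schedule can never halt after this.

As long as the factors are $f_j^{\otimes r}$, we have $C=0$, the number $B$ equals (2), and $A=E[fg\mid X_j]^{\otimes r}$. A permitted update thus reproduces the update for $Q$. The first update that is not permitted has $B\ne0$ and produces $D>0$. ∎

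### 3.2 A table on which ISP can be followed exactly

A *bit* is a random variable with exactly two values. A bit of *class* $j$ is a function of $X_j$. Fix $m=900$, a multiple of 3.

We use six *legs*, arranged cyclically. Each has bits $w_0,\dots,w_{m+1}$, where $w_t$ has class $t$ modulo 3. A prime denotes the next leg. We set $w_t=0$ for $t<0$ and for $t>m+1$.

**Lemma 3** *Let $\kappa_1,\dots,\kappa_6\in\{\frac12,1,2\}$. For every sufficiently small rational $\lambda>0$ there is a rational table $Q$, called a ring, with rational-valued bits as above and the following properties.*

1. *$Q/(Q_0Q_1Q_2)\to1$ uniformly as $\lambda\to0$.*
2. *The bits of each class and the constant 1 are linearly independent. In every leg, $Ew_0=Ew_1=1$.*
3. *In leg $i$, for all sufficiently large real $Y$,*

$$1/E[(Y+w_{t-2})(Y+w_{t-1})\mid X_t]\ \propto\ Y+w_t\qquad(1\le t\le m+4), \tag{3}$$

$$1/E[Y+w_1\mid X_0]\ \propto\ \varphi_i(Y)+w_0, \tag{4}$$

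$$1/E[Y+w_m\mid X_1]\ \propto\ \psi(Y)+w_1'. \tag{5}$$

*The maps $\varphi_i,\psi$ are affine. The slope of $\varphi_i$ is $\kappa_i\lambda^{-600}$. The slope of $\psi$ exceeds 1 and depends only on $\lambda$.*

**Proof:** See Appendix.

Take $Y$ so large that all these factors are positive and all these maps increase $Y$. In leg $i$, define states by listing their factors, with unlisted factors constant:

$$\begin{aligned}
S_t(Y)&:\quad Y+w_{t-2},\ \ Y+w_{t-1},\ \ Y+w_t\qquad(1\le t\le m+4),\\
T(Y)&:\quad \varphi_i(Y)+w_0,\ \ Y+w_1,\\
L(Y)&:\quad Y+w_m,\ \ \psi(Y)+w_1'.
\end{aligned}$$

Lemmas 1 and 3 give the following moves.

| State | Update | Result |
|---|---|---|
| $S_t(Y)$, $t\le m+3$ | $t+1$ | $S_{t+1}(Y)$ |
| $S_1(Y)$ | 0 | $T(Y)$ |
| $T(Y)$ | 1 | $S_1(\varphi_i(Y))$ |
| $S_{m+2}(Y)$ | 1 | $L(Y)$ |
| $L(Y)$ | 0 | $T(\psi(Y))$ of the next leg |

Update $t$ in $S_t$, update 0 in $T$, and update 1 in $L$ change nothing. We call them *idle*.

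A schedule can therefore repeat the loop $S_1\to T\to S_1$ as often as it likes, and then run along the leg to $S_{m+2}$. There it can enter the next leg, or it can *exit* through $S_{m+3}$ to $S_{m+4}$. The state $S_{m+4}$ is $Q$, and none of the other states is.

## 4 Undecidability for three pieces of evidence

### 4.1 Simulation of Conway's iterations

We use the following consequence of the theorem of [Conway 1972]. For every recursively enumerable set $S\subseteq\mathbb N$, there are an integer $p\ge1$ and positive rationals $a_0,\dots,a_{p-1}$ such that the map

$$\Phi(x)=a_\rho x\qquad(x\equiv\rho \bmod p)$$

preserves the positive integers and satisfies

$$e\in S\iff \Phi^h(2^e)=1\ \text{ for some }h\ge1. \tag{6}$$

This is Conway's theorem applied to the partial function that equals 0 on $S$ and is undefined elsewhere.

**Theorem 1** *Let $\eta>0$, and let $A,B$ be disjoint recursively enumerable sets of positive integers. There are an integer $n$, a rational $n\times n\times n$ table $Q^*$ with uniform marginals, and a computable sequence of rational tables $P_1,P_2,\dots$ of that size with the following properties for uniform evidence.*

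1. *Every entry of $n^3P_N$ lies between $1-\eta$ and $1+\eta$.*
2. *The output of Type 1 reasoning from $P_N$ is $Q^*$.*
3. *$P_N$ has a halting schedule if and only if $N\in A\cup B$.*
4. *In every halting schedule, the first update different from update 1 is update 0 if $N\in A$, and update 2 if $N\in B$.*

**Proof:** Choose $\Phi$ for the set $S=\{2N:N\in A\}\cup\{2N+1:N\in B\}$.

**1) Registers.** Take four rings with the same $\lambda$, named $o,k,y,x$, with the following parameters.

| Ring | $\kappa_1$ | $\kappa_2$ | $\kappa_3$ | $\kappa_4$ | $\kappa_5$ | $\kappa_6$ |
|---|---|---|---|---|---|---|
| $o$ | 1 | 1 | 1 | 1 | 1 | 1 |
| $k$ | 2 | 1/2 | 1 | 1 | 1 | 1 |
| $y$ | 1 | 1 | 2 | 1/2 | 1 | 1 |
| $x$ | 1 | 1 | 1 | 1 | 2 | 1/2 |

Form the independent product of two copies of each ring. Under the listed moves, all eight copies pass through the same states, each with its own parameter $Y$. In a state $S_t$, let $\Delta_\nu$ be the difference between the parameters of the two copies of ring $\nu$. Define three registers by

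$$2^k=\Delta_k/\Delta_o,\qquad 2^y=\Delta_y/\Delta_o,\qquad 2^x=\Delta_x/\Delta_o. \tag{7}$$

An affine map multiplies a difference by its slope. Hence each passage through $T$ adds 1 to $k$ in leg 1 and subtracts 1 from $k$ in leg 2. Legs 3 and 4 act likewise on $y$, and legs 5 and 6 on $x$. Nothing else changes the registers. On entering a leg, a schedule can pass through $T$ any positive number of times. Each pair of legs can therefore set its register to any integer.

For input $N$, start in state $S_1$ of leg 6 with

$$k=2^{2N},\qquad y=0,\qquad x=2^{2N+1}.$$

To do so, take $\Delta_o=1$ and give the copies of ring $\nu$ the parameters $Y_0$ and $Y_0+\Delta_\nu$. Here $Y_0$ is a large rational independent of $N$.

**2) Reading the state.** By property 2 of Lemma 3, each bit $u$ of a ring has a rational dual function $u^\dagger$ of the same variable. It satisfies $Eu^\dagger=0$ and $E[u^\dagger u]=1$, and $E[u^\dagger v]=0$ for the other bits $v$ of that class. For a bit $u$ of class $j$ in any copy, put

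$$\alpha(u)=E[u^\dagger f_j]/Ef_j.$$

If that copy has the factor $Y+u$, then $\alpha(u)=1/(Y+Eu)\ne0$, and we call $u$ *active*. In the listed states, $\alpha(u)=0$ for every other bit.

When $u$ is active in a state $S_t$, the number $\Delta_\nu$ is the difference of $1/\alpha(u)$ between the two copies of ring $\nu$. By (7), an integer linear equation in $k,y,x$ becomes a polynomial equation in these eight coordinates after clearing denominators. Sums of squares express conjunctions, and products express disjunctions. Multiplying by one coordinate $\alpha(u)$ makes the polynomial vanish whenever $u$ is inactive. We call the result a *test at $u$*.

**3) Guards.** Impose the following guards, using any one copy for (G1)–(G3).

- **(G1)** For update $t-1$: $\alpha(w_{t-2})\alpha(w_t)$, for $2\le t\le m+1$ in every leg.
- **(G2)** For update 2: $\alpha(w_0)-\alpha(w_1)$, in every leg.
- **(G3)** For update 0: $\alpha(w_{m+1})$, in legs 1 to 5.
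- **(G4)** For update 2: a test at $w_0$ of leg 4 that $x=pk+\rho$ and $y=a_\rho x$ for some $0\le\rho<p$.
- **(G5)** For update 2: a test at $w_0$ of leg 6 that either $x=y$, or $y=0$ and $x\in\{k,2k\}$.
- **(G6)** For update 0: a test at $w_{m+1}$ of leg 6 that $x=1$.

Each guard involves only the two classes that are not being updated, and vanishes on constant factors.

Before an exit, the only updates that are neither listed moves nor idle are update $t-1$ in $S_t$ for $2\le t\le m+1$, and update 2 in $T$ or $L$. The first kind violates (G1). Update 2 in $T$ violates (G2), because $\varphi_i(Y)\ne Y$. Update 2 in $L$ violates (G2), because $w_1'$ is active and $w_0'$ is not.

In a listed or idle move, the active bits of the other two classes are consecutive, or there is at most one in each copy. So (G1) holds. Among these moves, update 2 involves $w_0$ or $w_1$ only in $S_1$ and $S_2$, where $\alpha(w_0)=\alpha(w_1)=1/(Y+1)$. So (G2) holds.

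The permitted moves before an exit are thus the idle moves and the listed moves, subject to two restrictions:

- The move $S_1\to S_2$ in legs 4 and 6 must pass its test.
- An exit is allowed only from leg 6, with $x=1$.

**4) The permitted schedules.** At the start, $x$ can only be decreased. To pass (G5), the schedule must leave $x=2^{2N+1}$ unchanged, or decrease it to $2^{2N}$ or to 0. Its first non-idle update is update 2 in the first case and update 0 in the others.

Consider a subsequent circuit of the six legs. If it begins with $x>0$, then (G4) forces $y=\Phi(x)>0$, and (G5) forces the new $x$ to equal $y$. These values are attainable, so the circuit performs exactly $x\mapsto\Phi(x)$. If it begins with $x=0$, then (G4) forces $k=y=0$, and $x$ remains 0.

By (6), an exit is attainable exactly when the initial choice is $2^e$ with $e\in S$. After the exit, update 1 is permitted and reaches the posterior. This proves properties 3 and 4 for schedules all of whose updates are permitted.

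**5) Removing the guards.** Apply Lemma 2, and then split the values as in Remark 1. We obtain one table $Q^*$ with uniform marginals. Only the initial factors depend on $N$, and they are rational and computable. Properties 2, 3 and 4 follow.

The guards, as polynomials in the coordinates $\alpha$, do not depend on $\lambda$. We can therefore fix their degree $r$ first. Next choose $\lambda$ so that the product of the $8r$ rings is as close as desired, in ratio, to the product of its marginals. Then choose $\delta$ small in Lemma 2. Finally choose $Y_0$ so large that all normalized initial factors are close to 1, uniformly in $N$. Remark 1 now gives property 1. ∎

**Corollary 1** *For every $\eta>0$ there is an $n$ such that the following hold for uniform evidence and rational $n\times n\times n$ tables with entries in $[(1-\eta)n^{-3},(1+\eta)n^{-3}]$. They hold even among priors with one fixed posterior.*

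1. *The existence of a halting schedule is undecidable.*
2. *No computable function of the input bounds the length of the shortest halting schedule, when one exists.*
3. *Suppose an algorithm generates, for each input, an infinite order containing every update infinitely often. Then some input has a halting schedule although no prefix of the generated order halts.*

**Proof:** Take $A,B$ to be disjoint recursively enumerable sets that no recursive set separates [Rogers 1967]. Their union is not recursive, since otherwise enumerating both sets would give a separation. This proves the first claim.

Updates can be performed exactly in rational arithmetic. A computable bound would therefore give a decision procedure by exhaustive search. This proves the second claim.

If the third claim failed, we could compute the first update different from update 1 in the order generated for $P_N$. By property 4 of Theorem 1, this would separate $A$ from $B$. ∎

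**Remark 2** The results extend to any larger number of evidence variables by adjoining independent uniform variables. They also apply to the Junction Tree with one clique $\{X_0,X_1,X_2\}$ and three restricted intersection nodes. On that tree a route of propagation is just an order of updates. Thus no computable choice of route that keeps visiting all three nodes makes Procedure 2 halt whenever some route would. This includes routes chosen adaptively from the current marginals.

### 4.2 Comparisons between Theorem 1 and previous research

The closest result is the two-step theorem of [Cohen and Nathanson 2019]. It answered Nathanson's question whether the number of steps of a halting matrix scaling is bounded in terms of the size of the matrix. With two variables, every schedule alternates once repetitions are deleted, so the existence of a halting schedule is decidable. Three variables are therefore the fewest for which Corollary 1 can hold. Their proof also uses strict convexity of the reciprocal. In Lemma 2, that convexity serves to make the violation of a guard permanent.

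Successive applications of Jeffrey's rule were studied in [Diaconis and Zabell 1982]. Sufficient conditions for exact halting from a uniform start are known for decomposable models [Haberman 1974] and for certain models with rational maximum likelihood estimators [Coons *et al.* 2024]. Corollary 1 shows that, for general priors, no decidable condition characterizes the existence of a halting order, even when the posterior is rational and known.

Undecidability of reaching a target by a suitable product is familiar from matrix mortality [Paterson 1970] and quantum measurements [Eisert *et al.* 2012]. In those problems the maps can be designed with considerable freedom. Here there are three idempotent maps, each the K-L projection onto a uniform marginal, and only the starting table varies. Besides Conway's theorem, we borrow two standard devices: linearizing polynomials by tensor powers, and prescribing moments by an expansion in the style of [Bahadur 1961].

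Approximate reasoning is unaffected, since cyclic ISP converges geometrically on positive tables [Carlier 2022].

## 5 CONCLUSION

With three pieces of distribution evidence, it is undecidable whether finitely many applications of Jeffrey's rule can complete Type 1 reasoning, even for nearly uniform priors of a fixed size. The table size in the proof is very large, and we have not tried to reduce it. The proof uses the freedom to choose the order, so it does not settle decidability for the fixed cyclic order.

## Appendix: Proof of Lemma 3

We specify the distribution of each bit, then the covariances, and finally the table. All asymptotic notation refers to $\lambda\to0$. The number of bits is fixed.

### 1) The bits

Let a bit $w$ have values $v_+,v_-$, mean $d$ and variance $V$. Put $w^\circ=w-d$ and $\bar w=v_++v_--w$, and let $z=E\bar w$. Then

$$\bar w=z-w^\circ,\qquad (Y+w)(Y+\bar w)=(Y+v_+)(Y+v_-). \tag{8}$$

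Conversely, any $d,z$ and $V>0$ determine a bit, whose values are the roots of $(v-d)(v-z)=V$. For rational $d,z,V$, its values and probabilities are rational if $(z-d)^2+4V$ is a rational square.

Fix a leg with parameter $\kappa$. Define the scales

$$W_0=\lambda^{-300},\quad W_1=1,\quad W_2=\lambda^{-100},\quad W_4=\lambda^{-1},\quad W_t=\lambda^{t^2+10}\ \ (t=3\text{ or }t\ge5).$$

The means are

$$d_0=d_1=1,\qquad d_2=-1,\qquad d_{m-1}=-d_m=W_{m+1}.$$

The mean $d_3$ is given below, and all other $d_t$ are zero. We require

$$z_t=d_{t-2}+d_{t-1}\qquad(1\le t\le m+1). \tag{9}$$

Choose the bits in increasing order of $t$ as follows.

- $w_0$ has values $1+W_0$ and $1-\kappa W_0$. Thus $V_0=\kappa W_0^2$. Put $\theta=1/V_0$.
- $w_1$ has values 0 and 2. Thus $V_1=1$.
- $w_3$ has values $v_+=W_3$ and $v_-=(\theta(V_2+2)-W_3)/(1-W_3)<0$, and mean $d_3=v_++v_-$.
- $w_{m+1}$ has values $\pm W_{m+1}$.
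- For every other $t$, use (9) and choose $V_t\in[W_t^2,2W_t^2]$ so that the bit is rational.

For $w_3$ we obtain $z_3=0$, $V_3=-v_+v_-$ and $d_3=O(\lambda^{38})$. Also

$$V_3+d_3=1-(1-v_+)(1-v_-)=\theta(V_2+2). \tag{10}$$

So (9) holds in all cases. We have $d_t,z_t=O(W_t)$ throughout; for $z_5=d_3$ this uses $W_5=\lambda^{35}$. Hence $V_t\asymp W_t^2$ and $w_t^\circ=O(W_t)$.

Put $\varepsilon=\lambda^mW_m$. We shall define a symmetric rational function $g$ on pairs of bits, with $g(w_t,w_t)=V_t$, satisfying the following conditions. It is taken to be zero when either argument is one of the variables $w_t=0$.

$$g(w_{t-2},u)+g(w_{t-1},u)+g(w_t,u)=0\qquad(t\ge1,\ u\text{ of class }t), \tag{11}$$

$$g(w_1,u)+\theta g(w_0,u)=0\qquad(u\text{ of class }0), \tag{12}$$

$$g(w_m,u)+\varepsilon g(w_1',u)=0\qquad(u\text{ of class }1), \tag{13}$$

$$g(w_{t-1},w_t)=-d_{t-1}d_t, \tag{14}$$

$$g(u,v)=o(W_uW_v)\qquad(u\ne v). \tag{15}$$

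Here $u,v$ range over all six legs, and $W_u$ is the scale of $u$. Congruences below are modulo 3.

### 2) Covariances within a leg

Write $g_{s,t}=g(w_s,w_t)$ and set $V_t=0$ for $t>m+1$. Define

$$U_t=V_t-d_{t-1}d_t,\qquad \gamma_t=U_{t-1}+d_{t-3}d_{t-2},\qquad \sigma_t=\sum_{s>t}\gamma_s,\qquad \zeta=\sigma_5-\theta\sigma_3.$$

For $3\le s<t$, define $g_{s,t}$ by the following table.

| $t-s$ | 1 | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|---|
| $g_{s,t}$ | $-d_{t-1}d_t$ | $-U_t$ | $\gamma_t$ | $\sigma_t$ | $-\sigma_{t-1}$ | 0 |

Since $d_{m+1}=0$ and $\gamma_{m+2}=W_{m+1}^2-W_{m+1}^2=0$, these expressions vanish for $t>m+1$, as they must. The first three rows of $g$ are as follows, with zeros after column 8.

| $s\backslash t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| 0 | $V_0$ | $-1$ | $-U_2$ | $\gamma_3$ | $-\gamma_4$ | $-\sigma_4$ | $\sigma_3$ | $\zeta$ | $-\zeta$ |
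| 1 | $-1$ | 1 | 1 | $-U_3$ | $\gamma_4$ | $\sigma_5$ | $-\theta\sigma_3$ | $-\zeta$ | 0 |
| 2 | $-U_2$ | 1 | $V_2$ | $d_3$ | $-U_4$ | $\gamma_5$ | $\sigma_6-\zeta$ | $-\sigma_6$ | $\zeta$ |

Formula (14) is immediate. Consider (11) for $u=w_s$ in the same leg. If $s\ge3$ and $t\ge5$, the only nontrivial cases are

$$\begin{aligned}
s=t+3:&\quad-\sigma_{t+2}+\sigma_{t+3}+\gamma_{t+3}=0,\\
s=t:&\quad-U_t-d_{t-1}d_t+V_t=0,\\
s=t-3:&\quad-d_{t-3}d_{t-2}-U_{t-1}+\gamma_t=0,\\
s=t-6:&\quad\sigma_{t-2}-\sigma_{t-2}=0.
\end{aligned}$$

For $s\le2$, the sums in (11) are sums of consecutive entries of the displayed rows. For $s\ge3$ and $t\le4$, the nontrivial pairs $(t,s)$ are

$$(1,4),\ (1,7),\ (2,5),\ (2,8),\ (3,3),\ (3,6),\ (4,4),\ (4,7).$$

All these sums vanish by $\sigma_{t-1}=\sigma_t+\gamma_t$, the definition of $\zeta$, and

$$U_2=V_2+1,\quad U_3=V_3+d_3,\quad U_4=V_4,$$

$$\gamma_3=V_2+2,\quad\gamma_4=U_3-1,\quad\gamma_5=V_4-d_3.$$

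Formula (12) holds in columns 0 and 6 by inspection. In column 3 it reads $U_3=\theta\gamma_3$, which is (10).

We now check (15). For $t\ge5$, the numbers $U_t,\sigma_t,\gamma_{t+1}$ are $O(W_t^2)$. Suppose first that $3\le s<t$.

- At distance 1, the only nonzero entry is $g_{m-1,m}=W_{m+1}^2$.
- At distances 2 and 4, the entries are $O(W_t^2)$, and $W_t=o(W_s)$.
- At distances 3 and 5, the entries are $O(W_{t-1}^2)$, and $W_{t-1}^2/(W_sW_t)\le\lambda^{2t-7}$ with $t\ge6$.

For the first three rows, note that $W_t\ge\lambda^{74}$ for $t\le8$. The off-diagonal entries of row 0 are $O(\lambda^{-200})$. Those of row 2 outside column 0 are $O(\lambda^{-2})$. Both bounds suffice. In row 1, columns 3 to 7 have entries of order at most

$$\lambda^{400},\quad1,\quad\lambda^{70},\quad\lambda^{598},\quad\lambda^{70},$$

while the corresponding products $W_1W_t$ are

$$\lambda^{19},\quad\lambda^{-1},\quad\lambda^{35},\quad\lambda^{46},\quad\lambda^{59}.$$

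Thus (15) holds within the leg.

### 3) Covariances between legs

Put $c(s,t)=g(w_{m+s},w_t')$. We shall take $c$ to be supported in $-11\le s\le0$, $0\le t\le9$. All other covariances between different legs are zero. The remaining cases of (11)–(13) are then

$$c(s-2,t)+c(s-1,t)+c(s,t)=0\qquad(s\equiv t), \tag{16}$$

$$c(s,t-2)+c(s,t-1)+c(s,t)=0\qquad(s\equiv t,\ t\ge1), \tag{17}$$

$$c(s,1)+\theta'c(s,0)=0\qquad(s\equiv0), \tag{18}$$

$$c(0,t)=-\varepsilon g'_{1,t}\quad(t\equiv1),\qquad c(s,1)=-g_{m+s,m}/\varepsilon\quad(s\equiv1). \tag{19}$$

Start with the following entries and zeros elsewhere:

$$c(0,0)=\varepsilon/\theta',\qquad c(0,t+2)=-c(0,t)=\varepsilon g'_{1,t}\quad(t=1,4,7),$$

$$c(-2,1)=-c(-2,0)=U_m/\varepsilon,\qquad c(-5,1)=-c(-5,0)=\sigma_{m-1}/\varepsilon.$$

Then (17) and (19) hold, and so does (18) for $s=0$.

Call the left side of (16) the *defect* at $(s,t)$. There are finitely many nonzero defects. Each has $s\le1$ and $0\le t-s\le9$. Treat a defect of value $b$ as follows.

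- If $t\ge1$, subtract $b$ from $c(s-2,t)$ and add it to $c(s-2,t-1)$. The defect moves to $(s-1,t-1)$.
- If $(s,t)=(0,0)$, subtract $b$ from $c(-1,0)$ and add it to $c(-1,2)$. The defect moves to $(-1,2)$.
- If $t=0$ and $s\le-3$, subtract $b$ from $c(s,0)$. The defect disappears.

These operations preserve (17), (19) and row 0. Every defect disappears after a bounded number of them, at $(-3,0)$, $(-6,0)$ or $(-9,0)$.

It remains to obtain (18) for $s=-3,-6,-9$. For each such $s$, add a number $b$ at

$$(s,1),\quad(s-1,2),\quad(s-2,3),$$

and subtract it at

$$(s,3),\quad(s-1,1),\quad(s-2,2).$$

This preserves (16), (17) and (19). The choice $b=-c(s,1)-\theta'c(s,0)$ gives (18).

The final entries are linear combinations of the initial ones with bounded coefficients. The initial entries of row 0 are $O(\varepsilon\lambda^{-600})$. The quantity $U_m/\varepsilon$ reaches only rows $s\le-1$, and $\sigma_{m-1}/\varepsilon$ reaches only rows $s\le-3$. Since $W_t\ge\lambda^{91}$ for $t\le9$,

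$$\frac{|c(s,t)|}{W_{m+s}W_t}=\lambda^{-91}\,O\!\left(\frac{\varepsilon\lambda^{-600}}{W_m}+\frac{W_m^2}{\varepsilon W_{m-1}}+\frac{W_{m-1}^2}{\varepsilon W_{m-3}}\right)=O(\lambda^{m-691}).$$

As $m=900$, this completes (11)–(15).

### 4) The table

Let $X_j$ be the tuple of all bits of class $j$. Define $Q_j$ by multiplying the product of their distributions by

$$1+\sum_{\{u,v\}}\frac{g(u,v)\,u^\circ v^\circ}{V_uV_v},$$

where the sum is over pairs of distinct bits of that class. By (15), this multiplier is $1+o(1)$. It preserves the distribution of each bit and gives the covariances $g(u,v)$.

The correlation matrix tends to the identity, so property 2 holds. Let $u^\dagger$ be the basis of the span of the centered bits of class $j$ that is dual to them under $Q_j$. Then $u^\dagger$ has mean zero and $u^\dagger=O(1/W_u)$.

For an unordered triple of bits from three different classes, define

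$$\tau(w_s,w_{s+1},u)=-d_s\,g(w_{s+1},u)-d_{s+1}\,g(w_s,u)$$

if the triple contains consecutive bits of one leg. Otherwise put $\tau=0$. The only triples containing two consecutive pairs are $\{w_s,w_{s+1},w_{s+2}\}$. By (14), both prescriptions then give

$$d_sd_{s+1}d_{s+2}-d_{s+1}g_{s,s+2}.$$

So $\tau$ is well defined. By (15) and $d_s=O(W_s)$, we have $\tau(u,v,w)=o(W_uW_vW_w)$.

Now put

$$Q=Q_0Q_1Q_2\Big(1+\sum_{\{u,v\}}g(u,v)\,u^\dagger v^\dagger+\sum_{\{u,v,w\}}\tau(u,v,w)\,u^\dagger v^\dagger w^\dagger\Big),$$

where each sum is over bits from different classes. The bracket is $1+o(1)$. Thus $Q$ is a positive rational table with marginals $Q_j$, and property 1 holds.

Duality gives, for every bit $v$,

$$E[v^\circ\mid X_j]=\sum_{u\text{ of class }j}g(v,u)\,u^\dagger. \tag{20}$$

For bits $v,w$, one from each of the two classes other than $j$, it gives

$$E[v^\circ w^\circ\mid X_j]=g(v,w)+\sum_{u\text{ of class }j}\tau(v,w,u)\,u^\dagger. \tag{21}$$

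By (14), (20), (21) and the definition of $\tau$,

$$E[w_{t-2}w_{t-1}\mid X_t]=0.$$

By (11) and (20), $E[w_{t-2}^\circ+w_{t-1}^\circ\mid X_t]=-w_t^\circ$. Therefore

$$E[(Y+w_{t-2})(Y+w_{t-1})\mid X_t]=Y\,(Y+d_{t-2}+d_{t-1}-w_t^\circ).$$

For $t\le m+1$ this equals $Y(Y+\bar w_t)$ by (9). For larger $t$ it is constant. Formula (3) now follows from (8).

Finally, (12), (13) and (20) give

$$E[Y+w_1\mid X_0]=Y+1-\theta w_0^\circ,\qquad E[Y+w_m\mid X_1]=Y+d_m-\varepsilon(w_1')^\circ.$$

Taking reciprocals as in (8), we obtain (4) and (5) with

$$\varphi_i(Y)=V_0(Y+1)-(1-\kappa_i)W_0-1,\qquad \psi(Y)=(Y+d_m)/\varepsilon-1.$$

Their slopes are $\kappa_i\lambda^{-600}$ and $1/\varepsilon$. This proves Lemma 3. ∎
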